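\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\smallskip\textbf{#1:}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Minimax Dynamic Regret of Differentially Private Online Distributed
Aggregative Games With Non-Identical Delays and Privacy Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smooth, strongly monotone online aggregative games on time-varying
unbalanced graphs, in which every agent has its own delays and its own privacy
budget. The existing guarantee for private, delayed play is a regret of order
$\sqrt T$ with a privacy loss that accumulates over the $T$ rounds. We give a
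distributed algorithm that is $\epsilon_i$-differentially private for agent $i$
over the whole horizon and needs no knowledge of the delays. Suppose that agent
$i$ has $m$-dimensional actions, latency at most $\bar\tau_i$, and an
equilibrium action whose path length is at most $K_i$ diameters. For a fixed
condition number and equilibria at which the pseudo-gradient vanishes, we prove
that the minimax dynamic regret has order
$\sum_i\min\{T,K_i(1+\bar\tau_i+(m+\ln(2+\epsilon_iT/K_i))/\epsilon_i)\}$.
Thus the costs of delay and privacy add, and each agent's cost multiplies only
its own path length, although the game is coupled. We also determine the optimal
dependence on the network parameters, treat binding constraints, and find the
order of the fraction of feedback that may be lost.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ggregative} games describe markets, power grids and congested
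networks, where the cost of a participant depends on its own decision and on an
average over all participants. Without a coordinator, the agents have to learn
this average from their neighbors, through links that may change over time
\cite{koshal}.

When the costs change as well, the Nash equilibrium becomes a moving target, and
performance is measured by dynamic regret or by tracking error
\cite{mokhtari,duvocelle}. For smooth, strongly monotone problems with exact and
immediate feedback, Hadiji et al.\ \cite{hadiji} bound the squared tracking
error by the squared path length of the solutions. Their argument uses a
contraction of the joint update, which all coordinates perform together.

Messages and actions reveal information about the costs. Differentially private
equilibrium seeking has been studied mostly for a fixed game
\cite{ye,chenma,mengma}. For a single learner, fast private rates are known when
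the losses share a minimizer \cite{interp,realizable}, and private dynamic
regret has been studied for prediction from experts \cite{tracking}.

Delays are a further obstacle. Liu et al.\ \cite{liu} treat online aggregative
games with a fixed feedback delay. Delayed and asynchronous learning in games
without privacy is studied in \cite{heliou,async,esposito}. The closest work is
that of Odeyomi, Ogunfunmi and Laba \cite{source}, who combine privacy with
time-varying, non-identical delays. Their Theorem~1, read as a bound on the time
average, states that the regret of $V$ agents is
\begin{equation}\label{eq:old}
O\big(\tilde\tau^2V^2\sigma_{\max}\sqrt T/(1-\lambda)\big).
\end{equation}
Here $\tilde\tau$ bounds all delays, $\sigma_{\max}$ is the largest noise scale,
and $\lambda$ is the mixing rate of a delay-augmented graph. Their privacy
analysis adds up the losses of all rounds, so certifying a total budget
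$\epsilon$ takes $\sigma_{\max}$ of order $T/\epsilon$, and \eqref{eq:old}
becomes superlinear. Moreover, \eqref{eq:old} has no term for the motion of the
equilibrium. Theorem~4 below shows that such a term is necessary, so
\eqref{eq:old} cannot hold in the stated generality. Table~\ref{tab} summarizes
these guarantees.

This paper determines the optimal regret for this problem. Each agent updates on
its own time scale, which it adapts to its delays and its budget. It adds noise
in proportion to a private estimate of the size of its recent updates. The
contributions are the following.
\begin{itemize}
\item We bound the regret by a sum of $V$ terms, of which the $i$th involves
only the latency, budget and equilibrium path of agent $i$ (Theorem~1). The
budgets cover the whole horizon (Theorem~3). With bounded path lengths and the
$B$-strongly connected graphs of \cite{source}, the bound \eqref{eq:old} is
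replaced by
\[
O\big(V^2(B+\tilde\tau)+V(m+\ln(2+\epsilon T))/\epsilon\big).
\]
\item We prove matching lower bounds (Theorem~4 and Corollary~1). For a fixed
condition number they are tight in the horizon, dimension, number of agents,
connectivity period, delays, budgets and path lengths, including the logarithm.
\item We allow unknown and unbounded delays. With condition number $\kappa$, a
fraction of order $\kappa^{-2}$ of the feedback may be lost altogether, and this
order is the best possible (Proposition~1). We also obtain regret linear in the
path length when constraints bind (Theorem~2).
\end{itemize}
Sections II and III set up the model, and Section IV presents the algorithm.
Section V states the results, Section VI applies them to a Cournot market, and
Section VII concludes. The proofs are in the appendices.

\begin{table}[h]
\caption{Guarantees for equilibrium seeking. $P_i$ and $S_i$ are the path length
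and squared path length of agent $i$, and $\ell_i$ is its effective latency.}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Work & Costs & Delays & Privacy & Guarantee\\ \hline
\cite{chenma} & fixed & none & yes & convergence\\
\cite{hadiji} & online & none & no & squared tracking error $O(V+\sum_iS_i)$\\
\cite{source} & online & bounded & loss adds over rounds & stated regret \eqref{eq:old}\\
This paper & online & unknown, unbounded & $\epsilon_i$ in total &
regret $O\big(\sum_i(1+P_i)(\ell_i+\frac{m+\ln(2+\epsilon_iT)}{\epsilon_i})\big)$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}
\subsection{Notations}
All norms are Euclidean, and $\Pi_{\mathcal X}$ is the projection onto a closed
convex set $\mathcal X$. We write $(a)_+=\max\{a,0\}$ and $\mathbf 1$ for the
all-ones vector. The map $\mathrm{clip}_c$ is the projection onto the ball of
radius $c$ about the origin. The symbols $C$ and $c_0$ denote positive absolute
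constants.

\subsection{Graph Theory}
In round $t$ the agents $\mathcal V=\{1,\dots,V\}$ communicate over a directed
graph $\mathcal G(t)=(\mathcal V,\mathcal E(t))$, which need not be balanced.
The sequence is \emph{$B$-strongly connected} if the union of the graphs over
each window $\{lB+1,\dots,(l+1)B\}$, $l\ge0$, is strongly connected.

\section{Problem Formulation}
Agent $i$ chooses $x_i(t)\in\Omega_i\subset\R^m$. Let $\Omega=\prod_i\Omega_i$
and $\Psi(x)=\frac1V\sum_j\psi_j(x_j)$, where $\psi_j:\R^m\to\R^m$. The cost of
agent $i$ in round $t$ is $f_{i,t}(x)=F_{i,t}(x_i,\Psi(x))$. By the chain rule,
agent $i$ can compute $g_{i,t}(x)=\nabla_{x_i}f_{i,t}(x)$ from $F_{i,t}$, $x_i$
and $\Psi(x)$. The pseudo-gradient is $g_t=(g_{1,t},\dots,g_{V,t})$. The costs,
graphs and delays are fixed before play begins.

\head{Definition 1} A profile $x^*(t)\in\Omega$ is a Nash equilibrium of round
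$t$ if each $x_i^*(t)$ minimizes $f_{i,t}(\cdot,x^*_{-i}(t))$ over $\Omega_i$.

\subsection{Necessary Assumptions}
\head{Assumption 1} Each $\Omega_i$ is nonempty, convex and compact, with
diameter at most $D$. The maps $F_{i,t}$ and $\psi_i$ are continuously
differentiable.

\head{Assumption 2} There are $G\ge\mu>0$ such that, for all $t$ and
$x,y\in\Omega$,
\[
\ip{g_t(x)-g_t(y)}{x-y}\ge\mu\|x-y\|^2,\qquad \|g_t(x)-g_t(y)\|\le G\|x-y\|.
\]

Put $\kappa=G/\mu$. Under these assumptions the equilibrium exists, is unique,
and satisfies $x^*(t)=\Pi_\Omega(x^*(t)-\gamma g_t(x^*(t)))$ for every
$\gamma>0$ \cite{fp}.

\head{Assumption 3} $g_t(x^*(t))=0$ for every $t$.

\head{Remark 1} Assumption 3 is part of the setting of \cite{source}, where it
is stated after the monotonicity assumption. It can fail when constraints bind,
and we use it only to convert tracking error into regret. We take the Lipschitz
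condition with respect to the whole profile, as in \cite{hadiji}. Assumption
4(b) of \cite{source} spells it out only in the agent's own action.

We use the dynamic regret of \cite{source},
\begin{equation}
R(T)=\sum_{t=1}^T\sum_{i=1}^V
\big[f_{i,t}(x_i(t),x^*_{-i}(t))-f_{i,t}(x^*(t))\big].
\end{equation}
The tracking error is $e(t)=x(t)-x^*(t)$. The motion of the equilibrium is
measured by
\[
P_i=\sum_{t<T}\|x_i^*(t+1)-x_i^*(t)\|,\quad
S_i=\sum_{t<T}\|x_i^*(t+1)-x_i^*(t)\|^2,\quad
P=\sum_{t<T}\|x^*(t+1)-x^*(t)\|.
\]

\subsection{Differential Privacy}
\head{Definition 2} Two families of costs are \emph{$i$-adjacent} if they differ
only in the function $F_{i,t}$ of a single round $t$.

\head{Definition 3} The \emph{transcript} $\mathcal A(Z)$ of an algorithm on
costs $Z$ consists of all actions and messages of all agents in all rounds. The
algorithm is \emph{$(\epsilon_1,\dots,\epsilon_V)$-private} if
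$\Prob[\mathcal A(Z)\in\mathcal S]\le
e^{\epsilon_i}\Prob[\mathcal A(Z')\in\mathcal S]$
for every $i$, all $i$-adjacent $Z,Z'$ and all measurable $\mathcal S$.

The adjacency relation is that of \cite{source}. The graphs, delays, action
sets, maps $\psi_i$ and algorithm parameters are the same in the two runs.

\subsection{Communication and Feedback Delays}
In each round the agents act and then send messages. A message sent from $j$ to
$i$ in round $t$ arrives at the end of round $t+\tau_{ij}(t)$. The function
$F_{i,t}$ and its index $t$ are revealed to agent $i$ at the end of round
$t+\tau_i(t)$. Delays take values in $\{0,1,\dots,\infty\}$.

Suppose that each agent $j$ creates the record $(j,t,\psi_j(x_j(t)))$ in round
$t$, and that agents forward the records they hold. The \emph{latency} $d_i(t)$
is the least $d\ge0$ such that, at the end of round $t+d$, agent $i$ holds
$F_{i,t}$ and all $V$ records of round $t$. It is $\infty$ if there is no such
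$d$. Latencies depend only on the graphs and the delays.

\head{Definition 4} Let $p=1/(24\kappa^2)$. The \emph{effective latency}
$\ell_i$ is the least integer $\ell\ge1$ such that, for every $n\ge\ell$, each
interval of $n$ rounds in $\{1,\dots,T\}$ contains at most $pn$ rounds with
$d_i(t)>n$.

Clearly $\ell_i\le\max\{1,\max_td_i(t)\}$, and $\ell_i$ can be much smaller.
Suppose, for instance, that $d_i(t)\le d$ except in rounds that are at least
$2/p$ apart, where the feedback may be lost. An interval of $n\ge2/p$ rounds has
at most $pn/2+1\le pn$ exceptions, so
\begin{equation}\label{eq:loss}
\ell_i\le\max\{d,\lceil48\kappa^2\rceil\}.
\end{equation}

\section{Algorithm Design}
Set $\beta=\kappa^{-2}$, $\gamma=\mu/G^2$ and $\alpha=1/16$. Without privacy or
delays, projected gradient play would subtract from $x_i(t)$ the residual
\begin{equation}
r_i(t)=x_i(t)-\Pi_{\Omega_i}\big(x_i(t)-\gamma g_{i,t}(x(t))\big).
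\end{equation}
The residual has norm at most $D$, and agent $i$ can compute it at the end of
round $t+d_i(t)$. In our algorithm an agent holds its action fixed over a block
of rounds. It then moves along a private average of the residuals of the
preceding block.

The parameters are a number $K_i\ge1$ for each agent and an integer $q\ge1$.
Both can be left at $1$. Define
\begin{equation}\label{eq:par}
J_i(t)=\Big\lceil\log_2\Big(1+\frac{\epsilon_it}{K_i}\Big)\Big\rceil,\quad
a_i(t)=\frac1{\epsilon_i}\max\Big\{\frac{16m}{\sqrt p},\frac{9(J_i(t)+1)}p\Big\},
\quad b_i(t)=q\Big\lceil\frac{a_i(t)}q\Big\rceil .
\end{equation}
Block $k$ of agent $i$ is $I_k=\{t_k,\dots,t_k+n_k-1\}$, where $t_1=1$ and
$t_{k+1}=t_k+n_k$. We omit the index $i$ from block quantities. The blocks of
different agents need not be aligned.

\begin{algorithm}[h]
\caption{Private block play for agent $i$}
\begin{algorithmic}[1]
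\State Fix $y_1=y_2\in\Omega_i$, $n_1=b_i(t_1)$ and $n_2=b_i(t_2)$. Play $y_1$
throughout $I_1$.
\State In every round $t\ge1$, create $(i,t,\psi_i(x_i(t)))$ and send the records
held to the out-neighbors.
\For{$k=1,2,\dots$}
\State Play $y_{k+1}$ throughout $I_{k+1}$. At the end of $I_{k+1}$, do Steps 5--8.
\State For $t\in I_k$, set $v_t=r_i(t)$ if it is available. Otherwise call $t$
\emph{late} and set $v_t=0$.
\State $\hat r_k=\textsc{PrivateMean}((v_t)_{t\in I_k},\epsilon_i,J_i(t_k))$ and
$y_{k+2}=\Pi_{\Omega_i}(y_{k+1}-\alpha\hat r_k)$.
\State Set $\chi_k=1$ if more than $pn_k$ rounds of $I_k$ are late, and
$\chi_k=0$ otherwise.
\State $n_{k+2}=\max\{n_{k+1},\,b_i(t_{k+2}),\,2\chi_kn_k\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{$\textsc{PrivateMean}((v_t)_{t=1}^n,\epsilon,J)$}
\begin{algorithmic}[1]
\State For $j=0,\dots,J$, let $c_j=2^{-j}D$ and $\nu_j=\#\{t:\|v_t\|>c_j\}$.
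\State Draw $j$ with probability $\pi_j\propto8^j\exp(-\frac\epsilon4(\nu_j-pn)_+)$.
\State Draw $\xi\in\R^m$ with density proportional to $\exp(-\epsilon\|\xi\|/(4c_j))$.
\State Return $\hat v=\frac1n\big(\sum_t\mathrm{clip}_{c_j}(v_t)+\xi\big)$.
\end{algorithmic}
\end{algorithm}

Step 5 of Algorithm 1 discards very late feedback, an idea used for delayed
bandits in \cite{thune}. Steps 7 and 8 lengthen the blocks when too much is
discarded. The agents use $\mu$, $G$ and $D$, but they need neither the horizon
nor a bound on the delays.

Algorithm 2 combines the exponential mechanism \cite{mt} with the norm mechanism
of \cite{ht}. Clipping at a private quantile is due to
\cite{amin,andrew,huang}, and the use of shrinking sensitivity near a common
minimizer appears in \cite{interp}. The weights $8^j$ make the second moment of
the noise comparable to that of the data. This allows the contraction of the
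game to absorb the noise.

\head{Remark 2} Step 2 uses long messages, because it assumes nothing about the
network. In \cite{source} the graphs are public and $B$-strongly connected, and
$\tau_{ij}(t)\le\tilde\tau$. Under those conditions one vector in $\R^m$ and a
time stamp per message suffice, with the same order of regret as in Corollary
1(b). Appendix A gives the construction.

\section{Theoretical Results}
\subsection{Regret Analysis}
\head{Lemma 1} If the graphs are $B$-strongly connected and
$\tau_{ij}(t)\le\tilde\tau$, then $d_i(t)\le\max\{\tau_i(t),H\}$, where
$H=(V-1)(2B+\tilde\tau)$.

\head{Proof} See Appendix A.

\head{Lemma 2} Let
$\Gamma_i(t)=2\ip{r_i(t)}{e_i(t)}-\|r_i(t)\|^2-\frac{3\beta}4\|e_i(t)\|^2$.
Under Assumptions 1 and 2, $\Gamma_i(t)\le D^2$ and
$\sum_i\Gamma_i(t)\ge\frac\beta4\|e(t)\|^2$.

\head{Proof} The first claim follows from $2\ip re-\|r\|^2\le\|e\|^2$. The
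second restates the classical contraction estimate
\cite[Example 2.1]{hadiji}. Since $\Pi_\Omega$ is nonexpansive,
\[
\|e(t)-r(t)\|^2\le\|e(t)-\gamma(g_t(x(t))-g_t(x^*(t)))\|^2
\le(1-2\gamma\mu+\gamma^2G^2)\|e(t)\|^2=(1-\beta)\|e(t)\|^2 .
\]
Expanding the left side gives the claim.\done

This is the only place where the coupling enters the tracking analysis. A single
$\Gamma_i(t)$ may be negative, but we can bound $\E\sum_t\Gamma_i(t)$ from above
on the time scale of agent $i$ alone.

\head{Lemma 3} Let $\|v_t\|\le D$ for all $t$, let
$s^2=\frac1n\sum_t\|v_t\|^2$, and let
$\epsilon n\ge\max\{16m/\sqrt p,\,9(J+1)/p\}$. Then Algorithm 2 has the
following properties.

(a) It is $\epsilon$-differentially private under the replacement of one $v_t$.

(b) $\E\hat v=\frac1n\sum_t\theta_tv_t$, where $\theta_t\in[0,1]$ and
$\sum_t(1-\theta_t)\le2pn$.

(c) $\E\|\hat v\|^2\le2s^2+4^{-J}D^2$.

\head{Proof} See Appendix B.

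Fix an agent $i$, and let $I_M$ be its block containing $T$. Let $u_k$ and
$\bar\Gamma_k$ be the averages of $x_i^*(t)$ and $\Gamma_i(t)$ over $I_k$. Let
$\omega_k$ be the diameter of $\{x_i^*(t):t\in I_k\cup I_{k+1}\}$. Put
$\rho=\beta/128$ and
\[
\Phi_k=\|y_{k+1}-u_k\|^2+\|y_{k+1}-y_k\|^2,\qquad
\Phi_k^+=\|y_{k+2}-u_k\|^2+\|y_{k+2}-y_{k+1}\|^2 .
\]

\head{Lemma 4} For $1\le k\le M-2$, we have
$\sqrt{\Phi_{k+1}}\le\sqrt{\Phi_k^+}+\omega_k$ and
\begin{equation}\label{eq:block}
\E\Phi_k^+\le(1-\rho)\E\Phi_k-\alpha\E\bar\Gamma_k
+\tfrac14\big(\omega_k^2+\chi_kD^2+4^{-J_i(t_k)}D^2\big).
\end{equation}

\head{Proof} See Appendix C.

\head{Theorem 1} Let Assumptions 1 and 2 hold, with arbitrary graphs, delays and
budgets $\epsilon_i>0$. For $T\ge1$ define
\begin{align*}
N_i&=\max\{2\ell_i,b_i(T)\}
=O\Big(q+\ell_i+\frac{\kappa m+\kappa^2\ln(2+\epsilon_iT/K_i)}{\epsilon_i}\Big),\\
W_i&=\min\Big\{TD^2,\ \Big(N_i+\frac{K_i}{\epsilon_i}\Big)D^2
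+\min\{N_iDP_i,\ \kappa^2N_i^2S_i\}\Big\}.
\end{align*}
Then Algorithm 1 satisfies
\begin{equation}\label{eq:track}
\E\sum_{t=1}^T\|e(t)\|^2\le C\kappa^2\sum_{i=1}^VW_i .
\end{equation}
If Assumption 3 also holds, then
\begin{equation}\label{eq:main}
\E R(T)\le CG\kappa^2\sum_{i=1}^VW_i .
\end{equation}

\head{Proof} See Appendix D.

\head{Remark 3} Take $q=K_i=1$, which requires no knowledge of the path lengths.
For fixed $\mu,G,D$, the bound \eqref{eq:main} gives, for all $T$ at once,
\[
\E R(T)=O\Big(\sum_i(1+P_i)\Big(\ell_i+\frac{m+\ln(2+\epsilon_iT)}{\epsilon_i}\Big)\Big).
\]
A slow or very private agent with a constant equilibrium action contributes only
$O(N_i)$, however far the other equilibrium actions move. When all latencies are
zero and $\epsilon_i\to\infty$, the bound \eqref{eq:track} becomes
$O(\kappa^2VD^2+\kappa^4\sum_iS_i)$. This is the bound of
\cite[Theorem 2.1]{hadiji} for projected gradient play from a worst-case start.

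Now drop Assumption 3, and suppose that $\|g_{i,t}\|\le L$ on $\Omega$. Then
\begin{equation}\label{eq:lip}
R(T)\le L\sqrt V\sum_{t=1}^T\|e(t)\|,
\end{equation}
so \eqref{eq:track} and the Cauchy--Schwarz inequality give
$\E R(T)=O(\kappa L\sqrt{VT\sum_iW_i})$. A common block length removes the
factor $\sqrt T$.

\head{Theorem 2} Let Assumptions 1 and 2 hold, and let $\|g_{i,t}\|\le L$ on
$\Omega$. Take $K_i=1$ and $q\ge\max_i\max\{\ell_i,a_i(T)\}$. Then
\[
\E\sum_{t=1}^T\|e(t)\|\le C\kappa^2q(\sqrt VD+P),\qquad
\E R(T)\le C\kappa^2Lq(VD+\sqrt VP).
\]

\head{Proof} See Appendix E.

\subsection{Privacy Analysis}
\head{Theorem 3} Under Assumption 1, Algorithm 1 is
$(\epsilon_1,\dots,\epsilon_V)$-private over the infinite horizon, for all
graphs and delays.

\head{Proof} See Appendix F.

\subsection{Lower Bounds}
Fix $\mu,G,D,m$ and integers $1\le K_i\le T$. Let $\mathcal F$ be the class of
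games that satisfy Assumptions 1--3 and have $P_i\le K_iD$ for all $i$. Put
\[
\Lambda_i=\frac{m+\ln(2+\epsilon_iT/K_i)}{\epsilon_i}.
\]

\head{Theorem 4} (a) Let the graphs be complete, with no communication delay,
and let $\tau_i(t)=\bar\tau_i$ for given integers $\bar\tau_i\ge0$. For every
$(\epsilon_1,\dots,\epsilon_V)$-private algorithm, some game in $\mathcal F$ has
\begin{equation}\label{eq:lowa}
\E R(T)\ge c_0\mu D^2\sum_{i=1}^V\min\{T,\,K_i(1+\bar\tau_i+\Lambda_i)\}.
\end{equation}
This holds even for a central algorithm that is required to keep only the
actions private.

(b) Let $V\ge3$, $\kappa\ge4$ and $K_i=K$. For all integers $B\ge1$ and
$\tilde\tau\ge0$, there is a $B$-strongly connected sequence with communication
delays $\tilde\tau$ on which every distributed algorithm, private or not, has
$\E R(T)\ge c_0\mu D^2V\min\{T,KV(B+\tilde\tau)\}$ for some game in $\mathcal F$.

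\head{Proof} See Appendix G.

\head{Corollary 1} The minimax expected regret of private distributed algorithms
on $\mathcal F$ has the following order, up to factors that depend only on
$\kappa$.

(a) Over all graphs and delays with $d_i(t)\le\bar\tau_i$, the order is the
right side of \eqref{eq:lowa}.

(b) Let $V\ge3$, $\kappa\ge4$, $K_i=K$ and $\epsilon_i=\epsilon$. Over all
$B$-strongly connected sequences with communication and feedback delays at most
$\tilde\tau$, the order is
\[
\mu D^2V\min\Big\{T,\ K\Big(V(B+\tilde\tau)+\frac{m+\ln(2+\epsilon T/K)}\epsilon\Big)\Big\}.
\]

\head{Proof} Run Algorithm 1 with $q=1$ and the given $K_i$. Then
$N_i=O(\ell_i+\kappa^2\Lambda_i)$ and $W_i=O(D^2\min\{T,K_iN_i\})$. Theorems 1
and 3 give the upper bounds, with Lemma 1 in case (b). Theorem 4(a) gives the
lower bound in (a). The larger of the two bounds of Theorem 4 gives it in
(b).\done

The last result shows that the order of $p$ in Definition 4 cannot be improved.

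\head{Proposition 1} For every $V\ge2$ there are two games satisfying
Assumptions 1--3, with $m=V$, $\kappa^2=V$ and constant equilibria, that have the
following property. Suppose that $F_{i,t}$ is lost when $t\equiv i\pmod V$, and
that there are no other delays. Then every algorithm has
$\E R(T)\ge\mu D^2VT/8$ on one of the two games.

\head{Proof} See Appendix H.

\head{Remark 4} Losing one cost function in every $\kappa^2$ can therefore force
linear regret. By \eqref{eq:loss}, losing one in every $48\kappa^2$ is
tolerable. In the update of \cite{source}, agent $i$ uses only the cost of round
$t-\tau_i(t)$ at time $t$. Delays in $\{0,1\}$ can then hide every other cost.
By the case $V=2$, that update can have linear regret even when the equilibrium
is constant. This is why we attach a delay to each cost function. The games in
Theorem 4 and Proposition 1 have bounded gradients, and their costs are jointly
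convex in $(x_i,\Psi)$, as \cite{source} requires.

\section{A Nash--Cournot Example}
We report no simulations, and instead apply the results to the five-firm market
of \cite[Section VI]{source}. There
\[
g_{i,t}(x)=(4i+14)\sin(t/6)+50i-850+x_i+\textstyle\sum_jx_j ,
\]
and the action sets are intervals with upper endpoints $5,10,8,12,6$. The
Jacobian is $I+\mathbf 1\mathbf 1^\top$, so $\mu=1$ and $G=6$. On $\Omega$ we
have $g_{i,t}\le34+250-850+12+41<0$. Every equilibrium action is therefore the
upper endpoint. Thus $P=0$, and Assumption 3 fails. With the smallest $q$
certified by Lemma 1, Theorems 2 and 3 give
$\E R(T)=O(B+\tilde\tau+\epsilon^{-1}\ln(2+\epsilon T))$ with a total budget of
$\epsilon$ per firm.

\section{Conclusion}
For a fixed condition number and equilibria at which the pseudo-gradient
vanishes, the minimax regret of a private, delayed aggregative game is a sum of
single-agent terms. In each term the latency and the cost of privacy add. We
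have not determined the optimal dependence on $\kappa$. We also leave open
whether the regret splits over the agents in the same way when constraints bind.
In that case we have proved the split for the squared tracking error, and a
regret linear in the path length for a common block length.

\appendices
\section{Proof of Lemma 1 and Remark 2}
Call a run of $2B+\tilde\tau$ consecutive rounds a \emph{slot}. Its first $2B$
rounds contain a connectivity window, and the messages of that window arrive
before the slot ends. Every nonempty proper subset of $\mathcal V$ has an
outgoing edge and an incoming edge in the window. Hence the set of agents that
hold a given record grows in each slot until it equals $\mathcal V$. This takes
at most $V-1$ slots, which proves Lemma 1.

For Remark 2, let $V\ge2$ and $q=2H$. All block lengths are multiples of $q$, so
the profile is constant on each frame $\{lq+1,\dots,(l+1)q\}$. Split the first
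half of a frame into $V-1$ slots. Start from the set $\{1\}$ and go through the
slots in reverse order. In the window of each slot, select an edge that enters
the current set, and add its sender to the set. All agents can compute this
schedule from the public graphs.

In forward time, each selected sender $j$ transmits along its edge the sum of
$\psi_j(x_j)$ and the partial sums it has received in this frame. The receiver
is agent $1$ or a later sender. Thus agent $1$ knows $\Psi$ after $H$ rounds, and
it floods this value in the second half of the frame. Each $r_i(t)$ is then
available within $\max\{\tau_i(t),2H\}$ rounds. The proofs below use the network
only through these availability times, so they apply with this latency.\done

\section{Proof of Lemma 3}
(a) Replacing one vector changes each $\nu_j$ by at most $1$. Each weight and
the normalizing sum change by a factor of at most $e^{\epsilon/4}$, so $\pi_j$
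changes by a factor of at most $e^{\epsilon/2}$. Given $j$, the clipped sum
moves by at most $2c_j$. The output density therefore changes by a further
factor of at most $e^{\epsilon/2}$.

(b) Let $\theta_t$ be the expected factor by which $v_t$ is scaled, with
$\theta_t=1$ if $v_t=0$. The noise is centered given $j$, which gives the
formula for $\E\hat v$. Also $\sum_t(1-\theta_t)\le\E\nu_j$. Since $\nu_0=0$,
the normalizing sum is at least $1$. Hence
$\E\exp(\frac\epsilon4(\nu_j-pn)_+)\le\sum_{j=0}^J8^j\le8^{J+1}$. By Jensen's
inequality and $4\ln8<9$,
\[
\E\nu_j\le pn+9(J+1)/\epsilon\le2pn .
\]

(c) Let $j^*$ be the largest index with $\nu_{j^*}\le pn$. The counts $\nu_j$
are nondecreasing, so $\pi_j=8^{j-j^*}\pi_{j^*}\le8^{j-j^*}$ for $j<j^*$.
Therefore
\[
\E c_j^2\le c_{j^*}^2\Big(1+\sum_{l\ge1}8^{-l}4^l\Big)=2c_{j^*}^2 .
\]
Given $j$, the norm $\|\xi\|$ has the Gamma law with shape $m$ and scale
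$4c_j/\epsilon$. Thus
\[
\frac{\E\|\xi\|^2}{n^2}=\frac{16m(m+1)}{\epsilon^2n^2}\E c_j^2
\le\frac p8\E c_j^2\le\frac p4c_{j^*}^2 .
\]
If $j^*=J$, this is at most $4^{-J}D^2$. Otherwise more than $pn$ vectors have
norm above $c_{j^*}/2$, so it is at most $s^2$. The clipped mean has norm at
most $s$, and the cross term has mean zero.\done

\section{Proof of Lemma 4}
The first claim follows from the triangle inequality in $\R^{2m}$ and
$\|u_{k+1}-u_k\|\le\omega_k$.

Let $s^2$, $h^2$ and $A$ be the averages over $I_k$ of $\|r_i(t)\|^2$,
$\|e_i(t)\|^2$ and $\ip{r_i(t)}{e_i(t)}$. Let $\bar r$ be the average of
$r_i(t)$. These averages include the late rounds. Put $z=\|y_{k+1}-y_k\|$. Since
$y_k-u_k$ is the average of $e_i(t)$, we have $\|y_k-u_k\|\le h\le D$.

Let $\E'$ denote expectation given all randomness drawn before the call that
produces $\hat r_k$. All the quantities above are fixed under $\E'$. Since
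$u_k,y_{k+1}\in\Omega_i$, nonexpansiveness gives
\begin{equation}\label{eq:c1}
\Phi_k^+\le\|y_{k+1}-u_k\|^2-2\alpha\ip{\hat r_k}{y_{k+1}-u_k}
+2\alpha^2\|\hat r_k\|^2 .
\end{equation}
Lemma 3 applies because $n_k\ge a_i(t_k)$. Reset $\theta_t$ to $0$ in the late
rounds. Then
\[
\tilde r:=\E'\hat r_k=\frac1{n_k}\sum_{t\in I_k}\theta_tr_i(t),\qquad
\frac1{n_k}\sum_{t\in I_k}(1-\theta_t)^2\le3p+\chi_k .
\]
By the Cauchy--Schwarz inequality, $\|\tilde r\|\le s$ and
$\|\tilde r-\bar r\|\le s\sqrt{3p+\chi_k}$. For $t\in I_k$ we have
$y_k-u_k=e_i(t)+(x_i^*(t)-u_k)$, so $\ip{\bar r}{y_k-u_k}\ge A-s\omega_k$.
Consequently
\begin{align*}
\ip{\tilde r}{y_{k+1}-u_k}
&=\ip{\bar r}{y_k-u_k}+\ip{\tilde r-\bar r}{y_k-u_k}+\ip{\tilde r}{y_{k+1}-y_k}\\
&\ge A-s\big(\omega_k+h\sqrt{3p+\chi_k}+z\big).
\end{align*}
Insert this and Lemma 3(c) into \eqref{eq:c1}, and use $2sw\le s^2/4+4w^2$ three
times. With $J=J_i(t_k)$,
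\[
\E'\Phi_k^+\le\Phi_k-z^2-2\alpha A
+\alpha\big(\tfrac34s^2+4\omega_k^2+(12p+4\chi_k)h^2+4z^2\big)
+4\alpha^2s^2+2\alpha^24^{-J}D^2 .
\]
Now $4\alpha=1/4$, $12p=\beta/2$ and $\bar\Gamma_k=2A-s^2-\frac{3\beta}4h^2$.
Hence
\[
\E'\Phi_k^+\le\Phi_k-\tfrac34z^2-\tfrac\beta{64}h^2-\alpha\bar\Gamma_k
+\tfrac14\big(\omega_k^2+\chi_kD^2+4^{-J}D^2\big).
\]
Finally, $\Phi_k\le2h^2+3z^2$ gives
$\rho\Phi_k\le\frac\beta{64}h^2+\frac34z^2$. Taking expectations proves
\eqref{eq:block}.\done

\section{Proof of Theorem 1}
Fix $i$. The block lengths are nondecreasing. They are also deterministic,
because lateness depends only on the graphs and the delays. Sums over $k$ run
from $1$ to $M-2$ and may be empty.

\emph{Block lengths.} A late round of $I_k$ has $d_i(t)>n_{k+1}\ge n_k$. By
Definition 4, $\chi_k=1$ therefore implies $n_k<\ell_i$ for $k\le M-2$. By
induction, $n_k\le N_i$ for all $k\le M$. Along the indices of one parity with
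$\chi_k=1$, the lengths at least double. Thus
\begin{equation}\label{eq:d1}
\sum_kn_k\chi_k\le4\ell_i\le2N_i .
\end{equation}
Next, $4^{-J_i(t)}\le\varphi(t):=(1+\epsilon_it/K_i)^{-2}$, and $\varphi$ is
decreasing and at most $1$. Write $n_k=(n_k-n_{k-1})+n_{k-1}$, where $n_0=0$ and
$n_{k-1}=t_k-t_{k-1}$ for $k\ge2$. This gives
\begin{equation}\label{eq:d2}
\sum_kn_k4^{-J_i(t_k)}\le N_i+\int_0^\infty\varphi(t)\,dt=N_i+K_i/\epsilon_i .
\end{equation}
Each increment of $x_i^*$ lies within at most two of the sets $I_k\cup I_{k+1}$,
and each of these sets has at most $2N_i$ rounds. Therefore
\begin{equation}\label{eq:d3}
\sum_k\omega_k\le2P_i,\qquad\sum_k\omega_k^2\le4N_iS_i .
\end{equation}

\emph{The bound for one agent.} The first claim of Lemma 4 implies
$\Phi_{k+1}\le\Phi_k^++2\omega_k\sqrt{\Phi_{k+1}}$. The last term is at most
$3D\omega_k$, because $\Phi_{k+1}\le2D^2$. It is also at most
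$\rho\Phi_{k+1}+\omega_k^2/\rho$. Combining this with \eqref{eq:block} and
$\omega_k\le D$ yields
\[
\alpha\E\bar\Gamma_k\le(1-\rho)(\E\Phi_k-\E\Phi_{k+1})
+\min\{4D\omega_k,129\kappa^2\omega_k^2\}
+\tfrac14D^2\big(\chi_k+4^{-J_i(t_k)}\big).
\]
Multiply by $n_k$ and sum over $k$. Summation by parts gives
\[
\sum_kn_k(\E\Phi_k-\E\Phi_{k+1})\le\sum_k(n_k-n_{k-1})\E\Phi_k\le2N_iD^2 .
\]
The last two blocks contain at most $2N_i$ rounds, and $\Gamma_i(t)\le D^2$ in
each. With \eqref{eq:d1}--\eqref{eq:d3} we obtain
\[
\E\sum_{t=1}^T\Gamma_i(t)\le\Big(46N_i+\frac{4K_i}{\epsilon_i}\Big)D^2
+\min\{128N_iDP_i,\ 8256\kappa^2N_i^2S_i\}.
\]
The left side is also at most $TD^2$, so it is at most $8256W_i$.

\emph{Summing over the agents.} By Lemma 2,
$\E\sum_t\|e(t)\|^2\le4\kappa^2\sum_i\E\sum_t\Gamma_i(t)$. This proves
\eqref{eq:track}. Under Assumptions 2 and 3,
\[
f_{i,t}(x_i(t),x^*_{-i}(t))-f_{i,t}(x^*(t))
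=\int_0^1\ip{g_{i,t}(x_i^*(t)+we_i(t),x^*_{-i}(t))}{e_i(t)}\,dw
\le\frac G2\|e_i(t)\|^2 ,
\]
and \eqref{eq:main} follows.\done

\section{Proof of Theorem 2}
We have $b_i(t)=q\ge\ell_i$ for $t\le T$. By induction, all blocks up to $I_M$
have length $q$, and $\chi_k=0$ for $k\le M-2$. The agents therefore share their
blocks. Restore the agent index, and put
\[
\phi_k=\Big(\sum_i\E\Phi_{i,k}\Big)^{1/2},\qquad
\bar\omega_k=\Big(\sum_i\omega_{i,k}^2\Big)^{1/2},\qquad
\epsilon=\min_i\epsilon_i .
\]
By Minkowski's inequality, $\bar\omega_k$ is at most the path length of $x^*$
within $I_k\cup I_{k+1}$. Hence $\sum_k\bar\omega_k\le2P$. Lemma 2 gives
$\sum_i\bar\Gamma_{i,k}\ge0$. Sum \eqref{eq:block} over $i$ and take square
roots. The first claim of Lemma 4 and Minkowski's inequality then give
\[
\phi_{k+1}\le(1-\rho/2)\phi_k+\tfrac32\bar\omega_k
+\frac{\sqrt VD}{2(1+\epsilon t_k)},\qquad k\le M-2 .
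\]
We have $\phi_1\le\sqrt VD$. The choice of $q$ gives
$\sum_k(1+\epsilon t_k)^{-1}\le1+\ln(1+\epsilon T)/(q\epsilon)\le2$. Therefore
$\sum_k\phi_k\le\frac2\rho(2\sqrt VD+3P)$.

For $t\in I_k$,
$\|e_i(t)\|\le\|y_{i,k}-u_{i,k}\|+\omega_{i,k}\le\sqrt{2\Phi_{i,k}}+\omega_{i,k}$.
Thus $\E\|e(t)\|\le\sqrt2\phi_k+\bar\omega_k$. Sum this over the first $M-2$
blocks, and add $2q\sqrt VD$ for the remaining rounds. This proves the first
bound. The second follows from \eqref{eq:lip}.\done

\section{Proof of Theorem 3}
The argument is the standard one for mechanisms that read each data item once.
The times of the calls to Algorithm 2, and the sets of late rounds, do not
depend on the costs. List the calls of all agents in chronological order,
breaking ties by agent index. Every action and every message is a function of
the outputs of earlier calls, and this function does not involve the costs.

Let two families differ only in $F_{i,t_0}$, and condition on the same earlier
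outputs in both runs. The past profiles then coincide. The input of the next
call is also the same, unless it is the call of agent $i$ for the block
containing $t_0$. For that call, at most the entry $v_{t_0}$ differs. By Lemma
3(a), one conditional law changes by a factor of at most $e^{\epsilon_i}$, and
all the others are unchanged. Integrating proves the privacy inequality for
every finite prefix of the outputs. The monotone class theorem extends it to the
infinite sequence, of which the transcript is a function.\done

\section{Proof of Theorem 4}
Let $\delta=D/2$, and let each $\Omega_i$ be the ball of radius $\delta$ about
the origin. For agent $i$, form $K_i$ consecutive segments of
$T_i=\lfloor T/K_i\rfloor$ rounds. We use targets $\zeta_i(t)\in\Omega_i$ that
equal a fixed vector of norm $\delta$ on at most one interval in each segment,
and vanish elsewhere. Their path length is at most $K_iD$. It suffices to bound
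the expected regret from below for random targets.

\emph{Part (a).} Take $F_{i,t}=\frac\mu2\|x_i-\zeta_i(t)\|^2$. These games lie
in $\mathcal F$, and $R(T)=\frac\mu2\sum_{i,t}\|x_i(t)-\zeta_i(t)\|^2$. The
targets are drawn independently across agents and segments, from one of the two
distributions below. Fix an agent and a segment, and condition on all other
targets.

\emph{Delay.} Let $n'=\min\{T_i,1+\bar\tau_i\}$. In the first $n'$ rounds, the
target is a fixed vector of norm $\delta$ times a uniform random sign. The
actions of these rounds are chosen before any cost that depends on the sign is
revealed. The expected squared error in the segment is thus at least
$n'\delta^2$.

\emph{Privacy.} Write $\epsilon=\epsilon_i$ and $z=\epsilon T_i$. Let
\[
n=\Big\lfloor\frac1{32}\min\Big\{T_i,\frac{m+\ln(2+z)}\epsilon\Big\}\Big\rfloor ,
\]
and suppose that $n\ge1$. We claim that
\begin{equation}\label{eq:g1}
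4ne^{\epsilon n}\le T_ie^{m/8}.
\end{equation}
If $\ln(2+z)\le m$, then $\epsilon n\le m/16$ and $4n\le T_i$, which suffices.
Otherwise $z>e-2>2/3$ and $\epsilon n\le\frac1{16}\ln(2+z)$. In that case
\[
4\epsilon ne^{\epsilon n}\le\tfrac14(2+z)^{1/16}\ln(2+z)\le\tfrac14(2+z)\le z,
\]
which again gives \eqref{eq:g1}.

Choose $Q=\lfloor T_i/n\rfloor\ge T_i/(2n)$ disjoint intervals of length $n$ in
the segment. With probability $1/2$ the target is zero throughout the segment.
Otherwise it equals a uniform vector $\zeta\in\{\pm\delta/\sqrt m\}^m$ on one
uniformly chosen interval. Let $\Prob_0$ be the law of the actions in the zero
case. Let $\eta$ be the average of $\Prob_0[\|x_i(t)\|>\delta/2]$ over the $Qn$
rounds of the intervals. If $\eta>1/Q$, the zero case alone contributes an
expected squared error of at least $n\delta^2/8$.

Suppose that $\eta\le1/Q$. For fixed $x\in\Omega_i$, the event
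$\ip x\zeta>\delta^2/2$ requires $\|x\|>\delta/2$. By Hoeffding's inequality,
its probability over $\zeta$ is at most $e^{-m/8}$. A nonzero case differs from
the zero case in $n$ costs of agent $i$, so its law is at most
$e^{\epsilon n}\Prob_0$. Average over the interval, over $\zeta$, and over a
round $t$ of the interval. By \eqref{eq:g1}, the probability that
$\ip{x_i(t)}\zeta>\delta^2/2$ is at most
\[
e^{\epsilon n}e^{-m/8}\eta\le e^{\epsilon n-m/8}\,2n/T_i\le1/2 .
\]
Outside this event $\ip{\zeta-x_i(t)}\zeta\ge\delta^2/2$, so
$\|x_i(t)-\zeta\|\ge\delta/2$. For either range of $\eta$, the expected squared
error in the segment is therefore at least $n\delta^2/16$.

For each agent, use the second distribution if $n>n'$, and the first otherwise.
We have $n'\ge1$, $T_i\ge T/(2K_i)$ and
$\ln(2+\epsilon T_i)\ge\frac12\ln(2+\epsilon T/K_i)$. Hence $\max\{n,n'\}$ is at
least an absolute constant times $\min\{T/K_i,1+\bar\tau_i+\Lambda_i\}$. Summing
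over segments and agents proves \eqref{eq:lowa}.

\emph{Part (b).} Use the directed ring $1\to2\to\dots\to V\to1$. Its edges are
present only in rounds divisible by $B$, and they have delay $\tilde\tau$. There
is no feedback delay. Let $w=\lfloor V/3\rfloor$. Call the agents $1,\dots,w$
\emph{leaders} and the agents $2w+1,\dots,3w$ \emph{followers}. Let $\psi_j$ be
the identity for leaders and zero otherwise. For a common target $\zeta(t)$, the
costs of the leaders, the followers and the remaining agents are, respectively,
\[
\mu\|x_i-\zeta(t)\|^2,\qquad\mu\|x_i-(V/w)\Psi\|^2,\qquad\mu\|x_i\|^2 .
\]
The Jacobian of $g_t$ is $2\mu(I-\mathbf A)$, where $\mathbf A$ places the mean
of the leaders' actions in each follower's coordinate. We have
$\|\mathbf A\|\le1$. Since the two groups are disjoint,
$\ip{\mathbf Ax}x\le\|x\|^2/2$. Thus $g_t$ is $\mu$-strongly monotone and
$4\mu$-Lipschitz. It vanishes when leaders and followers play $\zeta(t)$ and the
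others play $0$. The game therefore lies in $\mathcal F$.

Give the target an independent random sign in each segment, as in the delay
construction, now on the first
$n''=\min\{\lfloor T/K\rfloor,\,w\max\{B,\tilde\tau+1\}\}$ rounds. A chain of
messages from a leader to a follower has at least $w+1$ transmissions.
Successive transmissions are at least $\max\{B,\tilde\tau+1\}$ rounds apart. The
followers' actions in these $n''$ rounds are thus independent of the sign. Every
term of the regret is nonnegative, so $\E R(T)\ge\mu\delta^2Kwn''$. This proves
(b).\done

\section{Proof of Proposition 1}
Let $\iota_1,\dots,\iota_V$ be the standard basis of $\R^V$. Take
$\Omega_i=\{s\iota_i:|s|\le D/2\}$ and $\psi_i(x)=\iota_i\iota_i^\top x$. If
$x_i=s_i\iota_i$ for all $i$, then $V\Psi(x)=s:=(s_1,\dots,s_V)$. For
$\zeta\in\{\pm D/2\}$ and $t\equiv j\pmod V$, define
\[
\mathbf A_j=I+\iota_j\mathbf 1^\top-\mathbf 1\iota_j^\top,\qquad
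F_{i,t}=\frac\mu2\big([\mathbf A_j(V\Psi-\zeta\mathbf 1)]_i\big)^2 .
\]
The diagonal entries of $\mathbf A_j$ equal $1$, so
$g_{i,t}(x)=\mu[\mathbf A_j(s-\zeta\mathbf 1)]_i\,\iota_i$. The matrix
\[
\mathbf A_j-I=\iota_j(\mathbf 1-\iota_j)^\top-(\mathbf 1-\iota_j)\iota_j^\top
\]
is skew-symmetric and has norm $\sqrt{V-1}$. Hence $g_t$ is $\mu$-strongly
monotone and $\mu\sqrt V$-Lipschitz. It vanishes at $s=\zeta\mathbf 1$, and
$R(T)=\frac\mu2\sum_{i,t}(s_i(t)-\zeta)^2$.

Since $\mathbf A_j\mathbf 1=V\iota_j$, the function $F_{i,t}$ does not depend on
$\zeta$ when $i\ne j$. The function $F_{j,t}$ is lost. For a uniform random sign
of $\zeta$, all actions are therefore independent of $\zeta$. This gives
$\E(s_i(t)-\zeta)^2\ge D^2/4$ for all $i$ and $t$.\done

\end{document}
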